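\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator{\dist}{dist}
\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\targets}{\mathcal{G}_\rho}
\newcommand{\prodn}{\mathcal{P}}

\begin{document}

\title{Quasi-optimality of Gradient Flow trained Shallow Neural Networks for Piecewise Linear Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

Error bounds for networks trained by gradient flow usually have lower rates than bounds for hand-picked weights. To see whether training is responsible, we compare the trained network with the best one of the same architecture and width, for each individual target. We use the shallow ReLU network of Gentile and Welper, whose outer weights are frozen at $\pm m^{-1/2}$ and whose $m$ biases are trained on the $L_2$ loss.

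For targets that are themselves ReLU networks, with arbitrary real coefficients, we show that with high probability one run of gradient flow reaches the global minimum of the non-convex loss up to a constant factor. The error has the exact order $\omega m^{-3/2}$, where $\omega$ measures how far the slopes of the target, multiplied by $\sqrt m$, are from being integers. The linearized network cannot do better than order $m^{-1}$. We also identify the limit of the flow: a slope that the network cannot represent is encoded by an exactly periodic pattern of breakpoints. The proof rests on an entropy inequality for the gaps between breakpoints and on a virial identity.

\end{abstract}

\section{Introduction}

A numerical method is called \emph{quasi-optimal} if its output $f_\theta$ for a target $g$ satisfies
\begin{equation} \label{eq:cea}
  \|f_\theta - g\| \le C \inf_{\bar\theta} \|f_{\bar\theta} - g\|,
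\end{equation}
with a constant independent of the number of parameters. For Galerkin methods this is C\'ea's lemma, which reduces their error analysis to approximation theory. For a neural network, \eqref{eq:cea} says that training finds the global minimum of a non-convex loss up to a constant factor, although this minimum is in general positive and decays quickly with the width.

Gentile and Welper \cite{GW} study a network that is well suited to this question,
\begin{equation} \label{eq:nn}
  f_\theta(x) = \frac{1}{\sqrt m} \sum_{r=1}^m a_r \sigma(x - \theta_r), \qquad x \in [-1,1],
\end{equation}
with $\sigma(x) = \max\{x,0\}$, fixed random signs $a_r$ and trained biases $\theta_r$. By comparison with the \emph{neural tangent kernel (NTK)}, they show that gradient flow achieves approximation rates up to $1/24$. They point out that the coefficients of such a network come in multiples of $m^{-1/2}$ and offer this as one reason for rates below those of splines. It remains open how much accuracy is lost by the architecture and how much by the training.

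This paper shows that for continuous piecewise linear targets with $g(-1)=0$ the training loses at most a constant factor. The main result, Theorem \ref{th:main}, gives
\[
  \|f_{\theta(t)} - g\|^2 \le \frac{2m}{t} + C \inf_{\bar\theta} \|f_{\bar\theta} - g\|^2
  \qquad \text{for all } t>0,
\]
and determines the infimum up to constants. The resulting error is $O(m^{-3/2})$, far below the size $m^{-1/2}$ of a single coefficient. Theorem \ref{th:limit} explains how this is possible: the flow learns to alternate between the two available slopes next to the slope of $g$, like a one-bit modulator. Linearization does not capture this behavior. The linearized network is limited to order $m^{-1}$, and for non-uniform initialization the biases can travel a distance of order one, however wide the network is.

Section \ref{sec:main} states the results and outlines the argument. Section \ref{sec:proof-det} proves a deterministic version of the error bound. Section \ref{sec:proof-random} applies it to random initial values and identifies the limit. Section \ref{sec:aux} collects lower bounds and a gradient inequality.

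\paragraph{Literature Review}

\begin{itemize}

\item \emph{Approximation:} The survey \cite{DHP} covers approximation by networks with hand-picked weights, including the relation of shallow univariate networks to free knot splines. G\"unt\"urk and Li \cite{GL} construct networks with one-bit weights by sigma-delta quantization. The idea that rapid alternation compensates for coarse coefficients comes from this area. Here the alternation is produced by the training.

\item \emph{Optimization:} The NTK was introduced in \cite{JGH} and the related lazy regime is analyzed in \cite{COB}. The dynamics of univariate ReLU networks on finite samples is studied in \cite{WTSPZB,SVL} and bias-only training in \cite{CM}. For piecewise linear targets, Jentzen and Riekert \cite{JR} train all weights and prove convergence to zero risk with positive probability, which they amplify by independent restarts. Zhou, Ge and Jin \cite{ZGJ} prove convergence to a teacher network once the loss is small. Marion and Berthier \cite{MB} recover piecewise constant targets with a fast outer layer. In \cite{JR,ZGJ} the outer weights are adjustable and the optimal loss is zero. The distribution of breakpoints at critical points of a univariate network with free outer weights is studied in \cite{W3}.

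\item \emph{Approximation and Optimization:} The closest work is \cite{GW}, with rate $\frac{s}{4}\frac{1-s}{2-s}$ for smoothness $s<1/2$. The thesis \cite{G} obtains rate $1/4$ under an additional assumption. The NTK argument is extended to deep networks in \cite{W1} and to gradient descent in \cite{W2}. These results cover full Sobolev classes, which are larger than our class of targets, but they do not compare the trained network with the best one.

\item \emph{Methods:} The breakpoints form a system of particles with two signs. For continuum models of this type, entropy estimates are known from dislocation dynamics \cite{CEMR}, and Lemma \ref{lemma:entropy} is a localized, discrete relative of them. Writing interaction forces as the divergence of a stress, as in Section \ref{sec:virial}, is classical and is used for particle systems in \cite{S}. Bounding the integrated loss by the distance to a reference point is the usual argument for convex gradient flows \cite{AGS}.

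\end{itemize}

\section{Problem Setup and Main Result}
\label{sec:main}

\subsection{Notations}

We write $D=[-1,1]$, $\|\cdot\|$ for the norm of $L_2(D)$ and $x_+ = \max\{x,0\}$. The positive constants $c$, $C$ and those hidden in $\lesssim$, $\gtrsim$, $\sim$ may differ from line to line. Unless stated otherwise, they depend only on the parameters $\rho$, $p_0$ and $M$ introduced below. In particular, they are independent of the width, the time and the coefficients of the target.

\subsection{Shallow Neural Network}

\paragraph{Loss Function and Gradient Flow}

The network \eqref{eq:nn} is trained by
\begin{equation} \label{eq:flow}
  \frac{d}{dt}\theta(t) = -\nabla L(\theta(t)), \qquad L(\theta) := \frac12 \|f_\theta - g\|^2.
\end{equation}
We also call the biases \emph{breakpoints}. They are unconstrained and may leave $D$. All signs and initial biases are independent. The $a_r$ are uniform in $\{-1,1\}$ and the $\theta_r(0)$ have a density $p$ on $D$ with $0 < p_0 \le p \le 1/p_0$. The setting of \cite{GW} is $p = 1/2$.

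\paragraph{Targets}

For $0<\rho \le 2$, let $\targets$ be the set of all functions
\[
  g(x) = \sum_{i=0}^{k-1} c_i \sigma(x - z_i), \qquad
  -1 = z_0 < \dots < z_k = 1, \qquad z_i - z_{i-1} \ge \rho,
\]
with $c_i \in \real$. These are the continuous functions with $g(-1)=0$ that are affine on each \emph{piece} $J_i := (z_{i-1},z_i)$. We call the $z_i$ \emph{nodes}. With the slope $\beta_i$ of $g$ on $J_i$, define
\[
  \omega_i := \dist(\sqrt m \beta_i, \integer), \qquad
  \omega := \max_i \omega_i \le \frac12, \qquad
  e_m(g) := \inf \|f_\theta - g\|.
\]
The infimum runs over all $\theta \in \real^m$ and all choices of the signs.

\paragraph{Main Result}

\begin{theorem} \label{th:main}
  Let $m \ge m_0(\rho,p_0)$. With probability at least $1 - C/m$, for all $g \in \targets$ with $\|g\| \le m^{1/4}$ and all $t>0$, the gradient flow \eqref{eq:flow} satisfies
  \begin{equation} \label{eq:main}
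    \|f_{\theta(t)} - g\|^2 \le \frac{2m}{t} + C \frac{\omega^2}{m^3}.
  \end{equation}
  Moreover, $e_m(g) \ge c\, \omega m^{-3/2}$ for all $g \in \targets$.
\end{theorem}

The upper and the lower bound match, which gives \eqref{eq:cea}.

\begin{corollary} \label{cor:cea}
  On the event of Theorem \ref{th:main} and for the same targets,
  \[
    \lim_{t\to\infty} \|f_{\theta(t)} - g\| \sim e_m(g) \sim \omega m^{-3/2}.
  \]
  The error is at most $C m^{-3/2}$ for $t \ge m^4$. If $\omega>0$, it is at most $C e_m(g)$ for $t \ge m^4/\omega^2$. If $\omega = 0$, it tends to zero.
\end{corollary}

For $\beta \ne 0$, the sequence $\sqrt m \beta$ is equidistributed modulo one. Hence for fixed $g \neq 0$ the order $m^{-3/2}$ is exact for a positive fraction of all widths. At the widths where $\omega$ happens to be small, the best network is much better, and the trained network follows it.

The benchmark in \cite{GW} is approximation by uniform splines with $m$ knots and free coefficients. For a target with a kink in the middle of a cell, these have an error of order $m^{-3/2}$ as well, so no rate is lost against them. In contrast, every linearized network $f_{\theta(0)} + Df_{\theta(0)}v$ has an error of order at least $m^{-1}$, see Lemma \ref{lemma:linearized}.

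\paragraph{The Limit of the Flow}

\begin{theorem} \label{th:limit}
  On the event of Theorem \ref{th:main} and for the same targets, $\theta(t)$ converges to some $\theta^\infty$. Let $J_i$ be a piece with $\omega_i > 0$, write $\sqrt m \beta_i = \nu + \varphi$ with $\nu \in \integer$ and $0<\varphi<1$, and let $\xi_1 < \dots < \xi_n$ be the distinct limiting breakpoints in $J_i$. Then $n+1 \gtrsim m \omega_i/\omega$, and if $n \ge 3$:
  \begin{enumerate}
    \item Each of $\xi_2, \dots, \xi_{n-1}$ is the limit of exactly one bias, and the corresponding signs alternate.
    \item For some $h>0$, the intervals $(\xi_l, \xi_{l+1})$ have alternating lengths $\varphi h$ and $(1-\varphi)h$, on which $f_{\theta^\infty}$ has the slopes $(\nu+1)/\sqrt m$ and $\nu/\sqrt m$, respectively.
  \end{enumerate}
\end{theorem}

The periodic pattern arises for every initial density. Therefore the flow need not stay near its initial value.

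\begin{corollary} \label{cor:not-lazy}
  Fix $g \in \targets$ and assume that $p$ is not almost everywhere constant on $J_i$. There are constants $c,C>0$, depending on $p$ and $g$, such that for all $m$ with $\omega_i>0$ we have $\|\theta^\infty - \theta(0)\|_\infty \ge c$ with probability at least $1-C/m$.
\end{corollary}

\subsection{Deterministic Result}

Randomness enters only through three properties of the initial value. A \emph{gap} is the interval between two consecutive breakpoints of equal sign. Breakpoints of the other sign may lie inside it.

\begin{theorem} \label{th:det}
  Let $g \in \targets$ and $M \ge 1$. Assume that the initial biases are distinct points of $(-1,1)$ and that
  \begin{enumerate}
    \item[(A1)] every subinterval of $D$ of length $\rho/3$ contains at least $m/M$ of them,
    \item[(A2)] the lengths $\Delta$ of the initial gaps satisfy $\sum (m\Delta)^{-1/3} \le Mm$,
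    \item[(A3)] $\|f_{\theta(0)} - g\|^2 \le M \sqrt m$.
  \end{enumerate}
  If $m \ge m_0(\rho,M)$, then \eqref{eq:main} holds for all $t>0$, with $C = C(\rho,M)$.
\end{theorem}

The proof is in Section \ref{sec:proof-det}. We comment on its scope.

\begin{itemize}
  \item Assumption (A2) excludes initial values in which many breakpoints of equal sign nearly coincide. Such clusters move almost like single neurons and reduce the effective width.
  \item The condition $g(-1)=0$ says that the target, like the initial network, has all its breakpoints in $D$. It removes a boundary term in Lemma \ref{lemma:virial}.
  \item The proof uses that $g$ is affine on intervals containing many breakpoints. We make no claim for curved or discontinuous targets, and we have not optimized the constants or the term $m/t$.
\end{itemize}

\subsection{Overview of the Proof}

\paragraph{Tension}

Let $K = \sqrt m (f_\theta - g)$ and $E = \frac12\|K\|^2$. After a change of time, each breakpoint moves with velocity $a_r U(\theta_r)$, where $U' = -K$. Where $g$ is affine, the function $\Pi = \frac12 K^2 + UK'$ is constant between breakpoints, and its jump at a breakpoint equals the velocity. It acts like the tension in a chain. For any reference configuration, the derivative of half the squared distance to it equals $-3E$ plus a weighted sum of tensions. This identity takes the role of convexity: it bounds the time integral of $E$, provided that we can bound the tensions.

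\paragraph{Entropy}

Slow breakpoints can carry a large tension if they are clustered at the corners of a large zigzag of $K$. To exclude this, we pair each gap of positive sign with a gap of negative sign. If $\sqrt m \beta_i$ is an integer, the product of their lengths never decreases while they stay in $J_i$. In general, a weighted sum of the logarithms of about $n$ such products decreases at a rate of at most $2\omega_i^2/n^2$. So most gaps remain open for a time $n^3/\omega_i^2$. Next to open gaps, the tension is bounded by the gradient of $E$ and a quantization error.

\paragraph{Breakpoints near the Nodes}

The entropy gives no control of breakpoints that have reached a node. When a breakpoint comes close to a node, we move its reference position there. For a breakpoint that has come from far away, this lowers the distance to the reference by a fixed amount. Since the distance is non-negative, only a small fraction of the breakpoints can be lost in this way.

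\section{Proof of Theorem \ref{th:det}}
\label{sec:proof-det}

The assumptions of Theorem \ref{th:det} hold throughout this section and $m$ is sufficiently large. The steps are the following.

\begin{enumerate}
  \item Section \ref{sec:dynamics}: Rescales the flow.
  \item Section \ref{sec:virial}: Introduces the tension and proves the virial identity.
  \item Section \ref{sec:entropy}: Shows that most gaps stay open.
  \item Section \ref{sec:tension}: Bounds the tension.
  \item Section \ref{sec:small}: Bounds the length of the trajectory for very small loss.
  \item Section \ref{sec:combine}: Concludes the proof.
\end{enumerate}

\subsection{Motion of the Breakpoints}
\label{sec:dynamics}

Define $K := \sqrt m (f_\theta - g)$ on $D$ and
\[
  E := \frac12 \|K\|^2, \qquad
  U(x) := \int_{D \cap (x,\infty)} K, \qquad
  \Gamma^2 := \sum_{r=1}^m U(\theta_r)^2.
\]
A prime denotes the derivative in $x$ and a dot the derivative in the time $\tau := t/m$. Then \eqref{eq:flow} and (A3) give
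\begin{equation} \label{eq:ode}
  \dot\theta_r = -\partial_r E = a_r U(\theta_r), \qquad
  \dot E = -\Gamma^2, \qquad
  E(\tau) \le E(0) \le M m^{3/2}.
\end{equation}
The vector field is locally Lipschitz and $|U| \le 2\sqrt E$, so there is a unique global solution. Breakpoints of equal sign solve the same scalar equation $\dot x = \pm U(x)$, which is Lipschitz in $x$ and has the constant solution $1$. Hence they keep their order, never meet and never reach $1$. In particular, at most two breakpoints coincide at any time, and two that coincide have opposite signs.

Let $x_1 \le \dots \le x_m$ be the sorted breakpoints of both signs. We call $r$ the \emph{rank} of $x_r$ and set $N(x) := \#\{r : x_r \le x\}$. The $x_r$ are Lipschitz in time. For almost every $\tau$, the pairs $(x_r, \dot x_r)$ are a permutation of the pairs $(\theta_r, \dot\theta_r)$. Statements that involve $\dot x_r$ refer to these times.

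\subsection{Tension and the Virial Identity}
\label{sec:virial}

Away from breakpoints and nodes, define the \emph{tension}
\[
  \Pi(x) := \tfrac12 K(x)^2 + U(x) K'(x).
\]
Since $U'=-K$, it is constant on every interval on which $K$ is affine. At a breakpoint $x \in J_i$, it jumps by $U(x) \sum_{\theta_r = x} a_r = \sum_{x_r = x} \dot x_r$. Thus for each piece there are unique numbers $\Pi^i_0, \dots, \Pi^i_m$ with
\[
  \Pi^i_r - \Pi^i_{r-1} = \dot x_r \quad (1 \le r \le m), \qquad
  \Pi(x) = \Pi^i_{N(x)} \quad (x \in J_i).
\]
By the Cauchy--Schwarz inequality,
\begin{equation} \label{eq:tension-holder}
  |\Pi^i_r - \Pi^i_{r'}| \le |r-r'|^{1/2}\, \Gamma.
\end{equation}
Integration by parts and $U(1)=0$ yield
\begin{equation} \label{eq:tension-integral}
  \int_D \Pi = 3E - U(-1)K(-1).
\end{equation}

\begin{lemma} \label{lemma:virial}
  Let $y \in D^m$ and $N_y(x) := \#\{r : y_r \le x\}$. Then
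  \[
    \sum_{r=1}^m (x_r - y_r)\dot x_r = -3E + \sum_{i=1}^k \int_{J_i} \Pi^i_{N_y(x)} \, dx,
  \]
  provided that $y_1 \le \dots \le y_m$.
\end{lemma}

\begin{proof}
Both $x_r$ and $y_r$ are sorted, so for $x \in J_i$ we have $\Pi^i_{N_y(x)} - \Pi(x) = \sum_r \dot x_r (1_{y_r \le x} - 1_{x_r \le x})$. Therefore
\[
  \sum_i \int_{J_i} \Pi^i_{N_y(x)} \, dx = \int_D \Pi + \sum_r (\max\{x_r,-1\} - y_r) \dot x_r.
\]
Since $g(-1)=0$, we have $K(-1) = \sum_{\theta_r < -1} a_r(-1-\theta_r)$. The function $U$ is constant to the left of $-1$, so that
\[
  -U(-1)K(-1) = \sum_{x_r<-1} (x_r+1)\dot x_r.
\]
The claim follows from \eqref{eq:tension-integral}.
\end{proof}

\subsection{Entropy of the Gaps}
\label{sec:entropy}

In this and the next section we fix one piece $J = J_i$. Changing the signs of $g$ and of all $a_r$ changes neither the flow nor the tension. So we may assume
\[
  \sqrt m \beta_i = \nu + \varphi, \qquad \nu \in \integer, \qquad \varphi = \omega_i \in [0,\tfrac12].
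\]
Label the breakpoints of positive sign by $X_1 < X_2 < \dots$ and those of negative sign by $Y_{\nu+1} < Y_{\nu+2} < \dots$, and let
\[
  N_+(x) := \#\{j : X_j \le x\}, \qquad
  N_-(x) := \nu + \#\{j : Y_j \le x\}, \qquad
  s := N_+ - N_-.
\]
Then $X_j \le x$ if and only if $j \le N_+(x)$, and $Y_j \le x$ if and only if $j \le N_-(x)$. Moreover,
\begin{equation} \label{eq:counting}
  N_+ + N_- = N + \nu, \qquad K' = s - \varphi \quad \text{on } J.
\end{equation}
The gap lengths are $\Delta X_j := X_{j+1} - X_j$ and $\Delta Y_j := Y_{j+1} - Y_j$.

A \emph{window} is a pair of integers $(j_0,n)$ with $n \ge 1$. It is \emph{admissible} at time $\tau$ if $X_j$ and $Y_j$ exist for all $|j-j_0| \le 7n$ and stay in $J$ during $[0,\tau]$. Its \emph{core gaps} are the gaps of either sign with index $|j-j_0| \le 5n$. With the weights
\[
  w_j := \min\left\{1, \left(6 - \frac{|j-j_0|}{n}\right)_+\right\}^2, \qquad
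  v_j := \min\{w_j, w_{j+1}\},
\]
we define the \emph{entropy} of the window and a lower bound for its production by
\begin{align*}
  S & := \sum_j (1-\varphi) w_j \log(m^2 \Delta X_j \Delta Y_j)
        + \sum_j \varphi v_j \log(m^2 \Delta X_{j+1} \Delta Y_j), \\
  \prodn & := \int_{J \cap \{|N_+ - j_0| \le 5n,\ |N_- - j_0| \le 5n\}} (|s|-2)_+^2 \, dx.
\end{align*}

\begin{lemma} \label{lemma:entropy}
  As long as the window is admissible, we have
  \[
    \dot S \ge \frac12 \prodn - \frac{2\varphi^2}{n^2}.
  \]
\end{lemma}

\begin{proof}
\emph{Derivative of a product.} By \eqref{eq:ode}, the time derivative of $\log \Delta X_j$ is minus the mean of $K$ over $[X_j,X_{j+1}]$, and that of $\log \Delta Y_j$ is the mean of $K$ over $[Y_j,Y_{j+1}]$. Let $P_j$ and $Q_j$ be the distribution functions of the uniform distributions on these two intervals. Integration by parts and \eqref{eq:counting} give
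\begin{align}
  \frac{d}{d\tau} \log(\Delta X_j \Delta Y_j) & = \int_J (s-\varphi)(P_j - Q_j), \label{eq:type1} \\
  \frac{d}{d\tau} \log(\Delta X_{j+1} \Delta Y_j) & = \int_J \big((1-s)-(1-\varphi)\big)(Q_j - P_{j+1}). \label{eq:type2}
\end{align}

\emph{Lower bound for one product.} If $s(x)>0$ and $P_j(x)<1$, then $N_-(x) < N_+(x) \le j$ and thus $Q_j(x)=0$. Hence $P_j \ge Q_j$ wherever $s>0$, and by symmetry $P_j \le Q_j$ wherever $s<0$. In other words, $s(P_j-Q_j) = |s||P_j-Q_j|$. Next, $x \in [X_j,Y_j)$ if and only if $N_-(x) < j \le N_+(x)$, where the interval is empty if $Y_j \le X_j$. Therefore
\[
  |s| \ge (|s|-2)_+ + 1_{[X_j,Y_j)} + 1_{[X_{j+1},Y_{j+1})}.
\]
Put $d_j := Y_j - X_j$ and $H(\lambda) := \int_0^{\lambda_+} \min\{1,u\} \, du$. We have $Q_j=0$ on $[X_j,Y_j)$ and $P_j=1$ on $[X_{j+1},Y_{j+1})$. So the integrals of $|P_j-Q_j|$ over these two intervals are $\Delta X_j H(d_j/\Delta X_j)$ and $\Delta Y_j H(d_{j+1}/\Delta Y_j)$. Finally, $\int_J (P_j-Q_j) = (d_j+d_{j+1})/2$. With $\psi_\varphi(\lambda) := H(\lambda) - \varphi\lambda/2$, we find that \eqref{eq:type1} is at least
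\begin{equation} \label{eq:type1-bound}
  \int_J (|s|-2)_+ |P_j-Q_j|
  + \Delta X_j \, \psi_\varphi\Big(\frac{d_j}{\Delta X_j}\Big)
  + \Delta Y_j \, \psi_\varphi\Big(\frac{d_{j+1}}{\Delta Y_j}\Big).
\end{equation}
The counting functions of the sequences $(Y_j)_j$ and $(X_{j+1})_j$ differ by $1-s$. So the same computation applies to \eqref{eq:type2}, with $1-\varphi$ in place of $\varphi$ and $\bar d_j := X_{j+1} - Y_j$ in place of $d_j$. Dropping the integral, \eqref{eq:type2} is at least
\begin{equation} \label{eq:type2-bound}
  \Delta Y_j \, \psi_{1-\varphi}\Big(\frac{\bar d_j}{\Delta Y_j}\Big)
  + \Delta X_{j+1} \, \psi_{1-\varphi}\Big(\frac{\bar d_{j+1}}{\Delta X_{j+1}}\Big).
\end{equation}

\emph{Summation.} We have $|P_j(x) - Q_j(x)| = 1$ for all $j$ strictly between $N_-(x)$ and $N_+(x)$. Since $1-\varphi \ge 1/2$, the integrals in \eqref{eq:type1-bound} contribute at least $\prodn/2$ to $\dot S$.

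We group the other terms by gaps. Since $d_j + \bar d_j = \Delta X_j$ and $d_{j+1} + \bar d_j = \Delta Y_j$, a gap with index $j$ and length $\Delta$ contributes $\Delta \cdot b$, where
\[
  b = (1-\varphi) w \psi_\varphi(\lambda) + \varphi v \psi_{1-\varphi}(1-\lambda)
\]
for some $\lambda \in \real$, with $w = w_j$ and $v \in \{v_{j-1}, v_j\}$. Note that $0 \le v \le w$ and $\sqrt w - \sqrt v \le 1/n$. We may assume $w>0$. If $\lambda \notin [0,1]$, both summands of $b$ are non-negative. If $\lambda \in [0,1]$, then $\psi_\varphi(\lambda) = \lambda(\lambda-\varphi)/2$ and $\psi_{1-\varphi}(1-\lambda) = (1-\lambda)(\varphi-\lambda)/2$, so that
\begin{align*}
  b & = \frac12 (\lambda-\varphi)^2 \big[(1-\varphi)w + \varphi v\big] + \frac12 (\lambda-\varphi)\varphi(1-\varphi)(w-v) \\
    & \ge -\frac{\varphi^2 (w-v)^2}{8w}
      \ge -\frac{\varphi^2}{2} (\sqrt w - \sqrt v)^2
      \ge -\frac{\varphi^2}{2n^2}.
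\end{align*}
The gaps of both signs in $J$ have total length at most $4$, which proves the lemma.
\end{proof}

\begin{corollary} \label{cor:gaps}
  There is $\gamma = \gamma(M) \ge 1$ with the following property. Let $\Lambda := m/n \ge 2$, let $\varphi^2\tau \le n^3$ and let the window be admissible at time $\tau$. Then at most $n/100$ of its core gaps are shorter than
  \[
    \ell := \Lambda^{-\gamma}/m
  \]
  at time $\tau$, and $\int_0^\tau \prodn \lesssim n \log\Lambda$.
\end{corollary}

\begin{proof}
The entropy is a linear combination of $\log(m\Delta)$ over at most $24n$ gaps. The coefficients lie in $[0,1]$ and are at least $1/2$ for the core gaps. By Jensen's inequality, at most $24n$ numbers $u_l \ge 0$ with $\sum u_l \lesssim m$ satisfy $\sum \log(1+u_l) \lesssim n\log\Lambda$. We apply this to $(m\Delta)^{-1/3}$ at time $0$, using (A2), and to $m\Delta$ at time $\tau$. This gives
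\[
  S(0) \ge -Cn\log\Lambda, \qquad
  S(\tau) \le Cn\log\Lambda - \frac12 \sum_{\text{core}} \Big(\log\frac{1}{m\Delta(\tau)}\Big)_+.
\]
Lemma \ref{lemma:entropy} yields $S(\tau) \ge S(0) + \frac12\int_0^\tau \prodn - 2n$. Hence
\[
  \sum_{\text{core}} \Big(\log\frac{1}{m\Delta(\tau)}\Big)_+ + \int_0^\tau \prodn \le C(M)\, n\log\Lambda.
\]
A core gap shorter than $\ell$ contributes at least $\gamma\log\Lambda$ to the sum. We take $\gamma \ge 100\, C(M)$.
\end{proof}

\subsection{Bounds for the Tension}
\label{sec:tension}

From now on, let
\begin{equation} \label{eq:eta}
  \eta := \frac{1}{20(5+3\gamma)}, \qquad m^{1-\eta} \le n \le \frac m2,
  \qquad \text{so that} \qquad \Lambda^{5+3\gamma} \le m^{1/20}.
\end{equation}
The next lemma contains two bounds. The first will be used at early times, when $K'$ may be large, and the second afterwards.

\begin{lemma} \label{lemma:tension}
  Let the window $(j_0,n)$ be admissible at time $\tau$, with \eqref{eq:eta} and $\varphi^2\tau \le n^3$. Put $R := 2j_0 - \nu$. Then for all $0 \le r \le m$ with $|r-R| \le 20n$,
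  \begin{align}
    |\Pi^i_r| & \lesssim \sqrt n\, \Gamma + m^{-7/10}\Gamma^2 + m^{-1/5}(1+\prodn), \label{eq:early} \\
    |\Pi^i_r| & \lesssim \sqrt n\, \Gamma + m^{21/20}\Gamma^2 + \varphi^2/n^2. \label{eq:late}
  \end{align}
\end{lemma}

\begin{proof}
By admissibility and \eqref{eq:counting}, the ranks $R+1,\dots,R+n$ exist and the interval $\Omega := [x_{R+1}, x_{R+n}]$ is contained in $J$. On $\Omega$ we have
\[
  2j_0 + 1 \le N_+ + N_- \le 2j_0 + n + 1.
\]

\emph{Step 1: Slopes.} We claim that $|s| \le 6n$ on $\Omega$. Suppose that $s(x) > 6n$ for some $x \in \Omega$. Then $N_+(x) > j_0+3n$ and $N_-(x) \le j_0-2n$. Hence $[X_{j_0}, X_{j_0+n}]$ lies to the left of $x$, and $s \ge 2n$ on this interval. By Corollary \ref{cor:gaps} its length is at least $n\ell/2$. Lemma \ref{lemma:affine} gives
\[
  E \gtrsim n^5\ell^3 = m^2\Lambda^{-5-3\gamma} \ge m^{39/20},
\]
which contradicts \eqref{eq:ode}. The case $s(x)<-6n$ is the same with $Y$ in place of $X$.

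It follows that $|N_\pm - j_0| \le 4n$ on $\Omega$. Thus the gaps that end at a breakpoint in $\Omega$ are core gaps, and
\begin{equation} \label{eq:slope-production}
  \Big(\int_\Omega |K'|\Big)^2 \lesssim 1 + \prodn.
\end{equation}

\emph{Step 2: Good ranks.} Let $u := 10\Gamma/\sqrt n$. Call a rank $l \in (R,R+n]$ \emph{good} if $|U(x_l)| \le u$ and both gaps that belong to this breakpoint have length at least $\ell$. At most $3n/100$ of these ranks are not good. For a good rank $l$, the right limit of $\Pi$ at $x_l$ is $\frac12 K(x_l)^2 + U(x_l)(s(x_l)-\varphi)$. Step 1 and \eqref{eq:tension-holder} imply
\[
  |\Pi^i_r| \lesssim K(x_l)^2 + \sqrt n\,\Gamma \qquad \text{for } |r-R| \le 20n.
\]
It remains to find good ranks at which $K$ is small. We will use
\begin{equation} \label{eq:u-ell}
  u^2/\ell^2 = 100\,\Lambda^{2\gamma+1} m\Gamma^2 \lesssim m^{21/20}\Gamma^2.
\end{equation}

\emph{Step 3: Proof of \eqref{eq:early}.} Let $q := \lceil m^{7/8} \rceil \le n/100$. From the ranks $l \in (R,R+n-q]$ discard those for which one of the following holds:
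\begin{itemize}
  \item $l$ or $l+q$ is not good,
  \item more than $q/2$ ranks in $(l,l+q]$ are not good,
  \item $\int_{x_l}^{x_{l+q}} |K'| > \frac{10q}{n} \int_\Omega |K'|$.
\end{itemize}
By double counting, these conditions remove at most $0.06n$, $0.06n$ and $0.1n$ ranks, so some $l$ remains. The range $(l,l+q]$ contains at least $q/4$ good ranks of equal sign, so $x_{l+q} - x_l \ge q\ell/8$. The integral of $K$ over $[x_l,x_{l+q}]$ is $U(x_l) - U(x_{l+q})$. Comparing $K(x_l)$ with the mean over this interval, we get
\[
  |K(x_l)| \le \frac{16u}{q\ell} + \frac{10q}{n}\int_\Omega |K'|.
\]
Now \eqref{eq:early} follows from \eqref{eq:slope-production}, \eqref{eq:u-ell} and $(q/n)^2 \lesssim \Lambda^2 m^{-1/4} \le m^{-1/5}$.

\emph{Step 4: Proof of \eqref{eq:late}.} Form $\lfloor n/5 \rfloor$ disjoint groups of five consecutive ranks in $(R,R+n]$. At most $n/100$ groups span a length larger than $200/n$. So there is a group of five good ranks that spans at most $200/n$. We claim that at one of its breakpoints
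\[
  |K| \le 4u/\ell + 200\varphi/n,
\]
which implies \eqref{eq:late} by \eqref{eq:u-ell}.

Suppose that this fails at all five breakpoints. They bound four cells, possibly of length zero, on each of which $K$ is affine. Call a cell \emph{crossing} if $K$ has opposite signs at its ends. The integral of $K$ over a cell is at most $2u$ in modulus, so a non-crossing cell is shorter than $\ell/2$. Breakpoints of equal sign in the group are at least $\ell$ apart. Hence the two breakpoints of a non-crossing cell have opposite signs, and two non-crossing cells cannot be adjacent.

If the second cell were non-crossing, then the first and third would be crossing and would have equal slopes. This is impossible, because $K$ passes through zero in opposite directions on them. The same reasoning applies to the third cell. So the second and third cell are both crossing. Their slopes have strictly opposite signs, differ by one and lie in $\integer - \varphi$. This forces $\varphi>0$, and one of the slopes equals $-\varphi$. On that cell $K$ has a zero, so $|K| \le 200\varphi/n$ at its ends, a contradiction.
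\end{proof}

We next show that admissible windows are available. Fix $0<\delta \le \rho/12$. A rank $r$ is \emph{free in $J_i$} at time $\tau$ if
\[
  z_{i-1} + \delta < x_r < z_i - \delta \qquad \text{during } [0,\tau].
\]
The free ranks in $J_i$ form a set $\{A_i+1,\dots,B_i\}$ that shrinks with time.

\begin{lemma} \label{lemma:admissible}
  Assume \eqref{eq:eta}, $m \ge m_0(\rho,M,\delta)$ and $B_i - A_i \ge 40n$ at time $\tau$. For every $A_i \le r \le B_i$ there is $j_0 \in n\integer$ such that $(j_0,n)$ is admissible at time $\tau$ and $|r - (2j_0-\nu)| \le 20n$.
\end{lemma}

\begin{proof}
Choose $j_0 \in n\integer$ such that $2j_0-\nu$ lies in $[A_i+16n, B_i-16n]$ and within distance $20n$ of $r$. Consider any time in $[0,\tau]$. There is $\xi \in (z_{i-1}, z_{i-1}+\delta)$ with $|s(\xi)| \le n$. Otherwise $s$, whose jumps are at most one, would have a fixed sign on this interval, and Lemma \ref{lemma:affine} would give $E \gtrsim n^2\delta^3$, contrary to \eqref{eq:ode}. Since $N(\xi) \le A_i$, equation \eqref{eq:counting} yields
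\[
  N_\pm(\xi) \le \tfrac12 (A_i + \nu + n) < j_0 - 7n.
\]
In the same way, there is $\bar\xi \in (z_i-\delta,z_i)$ with $N_\pm(\bar\xi) > j_0+7n$. So for $|j-j_0| \le 7n$ the breakpoints $X_j$ and $Y_j$ exist and lie in $(\xi,\bar\xi\,] \subset J_i$.
\end{proof}

\subsection{Small Losses}
\label{sec:small}

If $\omega$ is zero or extremely small, we have to follow the flow for more than polynomial time. For this we use a gradient inequality with explicit dependence on $m$.

\begin{lemma} \label{lemma:small-loss}
  There is $C_0 \ge 1$ such that $C_0\omega^2 \le E \le m^{-12}$ implies $\Gamma \ge m^{-4}E^{2/3}$.
\end{lemma}

\begin{proof}
Assume $E>0$ and let $h := 5E^{1/3}$. Removing from $D$ the open $h$-neighborhoods of all breakpoints leaves at most $m+1$ intervals. Let $W$ be the union of those with length at least $m^2h$. Then
\begin{equation} \label{eq:W}
  |D \setminus W| \lesssim m^3E^{1/3} \le 1/m.
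\end{equation}
Almost every point of $W$ lies in an interval of length $h$ on which $K$ is affine. By Lemma \ref{lemma:affine}, $|K'|^2 \le 24E/h^3 < 1/4$ there. Since $K' \in \integer - \sqrt m\beta_i$ on $J_i$, it follows that $|K'| \le \omega$ almost everywhere on $W$.

Let $I$ be one of the intervals of $W$. At an end of $I$ with distance $h$ from a breakpoint, we have $|U| \le \Gamma + \sqrt{2hE} \lesssim \Gamma + E^{2/3}$. The only other possible ends are $\pm1$. We have $U(1)=0$, and
\begin{equation} \label{eq:left-end}
  |U(-1)| \le \Gamma \qquad \text{or} \qquad K(-1)=0,
\end{equation}
according to whether or not there is a breakpoint in $(-\infty,-1]$. Thus either $|\int_I K| \lesssim \Gamma + E^{2/3}$ or $K$ has a zero in $I$. As $K$ varies by at most $2\omega$ on $I$, in both cases
\[
  \int_I K^2 \lesssim \frac{\Gamma^2 + E^{4/3}}{m^2h} + \omega^2|I|.
\]
We sum over $I$ and use $|U| \le 2\sqrt E$ and $\omega^2 \le E/C_0$ to obtain
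\[
  \int_W |\Pi| \lesssim \Gamma^2E^{-1/3} + \big(m^{-1} + C_0^{-1/2}\big)E.
\]
We also have $\int_W|\Pi| \le E + 4\omega\sqrt E \lesssim E$. By \eqref{eq:W}, every piece therefore contains a point with $|\Pi| \lesssim E$, and \eqref{eq:tension-holder} gives $|\Pi| \lesssim E + \sqrt m\,\Gamma$ on $D$. Hence
\[
  \int_{D\setminus W}|\Pi| \lesssim m^{-1}E + m^{7/2}E^{1/3}\Gamma.
\]
Finally, $J_1$ meets $W$ in a set of positive measure, so $|K'| \le m+1$ on $J_1$. Somewhere in $[-1,-1+h]$ we have $K^2 \le 2E/h$. Thus $|K(-1)| \lesssim mE^{1/3}$, and \eqref{eq:left-end} gives $|U(-1)K(-1)| \lesssim mE^{1/3}\Gamma$. Inserting these bounds into \eqref{eq:tension-integral} shows
\[
  E \lesssim \Gamma^2E^{-1/3} + m^{7/2}E^{1/3}\Gamma + \big(m^{-1} + C_0^{-1/2}\big)E.
\]
For large $C_0$ and $m$, this is incompatible with $\Gamma < m^{-4}E^{2/3}$.
\end{proof}

\begin{corollary} \label{cor:length}
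  Let $\mathcal T \subset [0,\omega^{-2}]$ be a time interval on which $E \le m^{-12}$, where $\omega^{-2} = \infty$ if $\omega=0$. Then $\int_{\mathcal T}\Gamma \lesssim 1$.
\end{corollary}

\begin{proof}
While $E > C_0\omega^2$, Lemma \ref{lemma:small-loss} gives $-\frac{d}{d\tau}E^{1/3} \ge \Gamma/(3m^4)$. These times contribute at most $3$. On the remaining part of $\mathcal T$ we have $\int\Gamma^2 \le C_0\omega^2$. It contributes nothing if $\omega=0$, and at most $\sqrt{C_0}$ otherwise, by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of the Theorem}
\label{sec:combine}

\begin{proof}[Proof of Theorem \ref{th:det}]
The small constants $\delta$ and $\epsilon$ are chosen at the end, and the generic constants do not depend on them. Define
\[
  T := \frac{\epsilon m^3}{\omega^2}, \qquad
  \lambda(\tau) := \max\Big\{\frac1m, \frac{\omega^2\tau}{m^3}\Big\}, \qquad
  n(\tau) := \lceil m\lambda(\tau)^\eta \rceil,
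\]
with $T=\infty$ if $\omega=0$. For $m \ge 1/\epsilon$ and $\tau \le T$, we have
\[
  m^{1-\eta} \le n(\tau) \le 2\epsilon^\eta m, \qquad \omega^2\tau \le n(\tau)^3.
\]
Let $\tau_*$ be the supremum of all $\tau \le T$ such that
\begin{equation} \label{eq:bootstrap}
  \int_0^\tau E \le m \qquad \text{and} \qquad B_i(\tau) - A_i(\tau) \ge \frac{m}{4M} \quad \text{for all } i.
\end{equation}
By (A1) and continuity, $\tau_*>0$. Since $E$ is non-increasing, $E(\tau) \le m/\tau$ for $\tau<\tau_*$. We take $\epsilon$ so small that $80\epsilon^\eta \le 1/(4M)$. Then Lemmas \ref{lemma:tension} and \ref{lemma:admissible} apply at almost every $\tau<\tau_*$, with $n = n(\tau)$. They bound
\[
  \Pi_*(\tau) := \max_i \max_{A_i \le r \le B_i} |\Pi^i_r|.
\]

\emph{Step 1: The integral of the tension.} We show that
\begin{equation} \label{eq:impulse}
  \int_0^{\tau_*}\Pi_* \lesssim \big(\epsilon^{\eta/2} + m^{-\eta/4}\big) m.
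\end{equation}
In this step, integrals involving the flow are restricted to $[0,\tau_*)$. We use \eqref{eq:early} up to the time $\tau_1 := m^{9/8}$ and \eqref{eq:late} afterwards, and treat their common term $\sqrt n\,\Gamma$ last.

For $\tau \le \tau_1$, the size $n$ is constant. Over all pieces, $O(m/n)$ windows with $j_0 \in n\integer$ are ever admissible, each on a time interval that starts at $0$. By Corollary \ref{cor:gaps}, the integrals of $\prodn$ over these intervals, up to time $\tau_1$, sum to $O(m\log m)$. So the last two terms of \eqref{eq:early} contribute
\[
  \lesssim m^{-7/10}E(0) + m^{-1/5}(\tau_1 + m\log m) \lesssim m^{37/40}.
\]
If $\tau_*>\tau_1$, the last two terms of \eqref{eq:late} contribute
\[
  \lesssim m^{21/20}E(\tau_1) + \int_0^T \frac{\omega^2}{n(\tau)^2}\,d\tau
  \lesssim m^{37/40} + \epsilon^{1-2\eta}m.
\]

For the term $\sqrt n\,\Gamma$, let $\mathcal T := \{\tau<\tau_* : m^{13} \le \tau \le \omega^{-2}\}$, which may be empty. On $\mathcal T$ we have $E \le m^{-12}$, so Corollary \ref{cor:length} gives $\int_{\mathcal T}\sqrt n\,\Gamma \lesssim \sqrt m$. The set $\mathcal T^c := [0,\tau_*) \setminus \mathcal T$ is contained in $[0,m^{13}] \cup [\omega^{-2},T]$, where the second interval is absent if $\omega=0$. Therefore
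\[
  \int_{\mathcal T^c}\frac{n(\tau)}{\tau+1/m}\,d\tau \lesssim m^{1-\eta}\log m + \epsilon^\eta m.
\]
Integration by parts, \eqref{eq:ode} and \eqref{eq:bootstrap} yield
\[
  \int_0^{\tau_*}\Big(\tau+\frac1m\Big)\Gamma^2\,d\tau \le \frac{E(0)}{m} + \int_0^{\tau_*}E \le 2m.
\]
By the Cauchy--Schwarz inequality, $\int_{\mathcal T^c}\sqrt n\,\Gamma$ is bounded by the right hand side of \eqref{eq:impulse}. Since $\eta \le 1/160$, so are all other contributions.

\emph{Step 2: The reference configuration.} For $\tau<\tau_*$, put $y_r := x_r(0)$ as long as the rank $r$ is free in some piece. At the first time at which it is not free, possibly time $0$, the point $x_r$ is within distance $\delta$ of a unique node. From then on, let $y_r$ be this node.

If $r \le A_i$, then $x_r \le x_{A_i+1} < z_i-\delta$ at all earlier times. So $r$ is either free in an earlier piece or has been assigned to a node to the left of $z_i$. In both cases $y_r \le z_{i-1}$. Likewise $y_r \ge z_i$ for $r>B_i$. Since every piece has free ranks, it follows that $y$ is sorted and that $A_i \le N_y(x) \le B_i$ for $x \in J_i$. By Lemma \ref{lemma:virial}, the function
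\[
  V := \frac12\sum_{r=1}^m (x_r-y_r)^2
\]
satisfies $\dot V \le -3E + 2\Pi_*$ between the finitely many changes of $y$.

Before the changes at time $0$, we have $V=0$. The change of one $y_r$ raises $V$ by at most $\delta^2/2$. If $x_r(0)$ lies in the middle third of a piece, then $|x_r - x_r(0)| \ge \rho/3-\delta \ge \rho/4$ at the time of the change, and the increment of $V$ is at most $\delta^2/2 - \rho^2/32$. Let $Z(\tau)$ be the number of ranks that started in a middle third and are no longer free. Since $V \ge 0$, we conclude from \eqref{eq:impulse} that for $\tau<\tau_*$
\begin{equation} \label{eq:budget}
  3\int_0^\tau E + \frac{\rho^2}{32}Z(\tau)
  \le \frac{\delta^2}{2}m + C\big(\epsilon^{\eta/2} + m^{-\eta/4}\big)m.
\end{equation}

\emph{Step 3: Conclusion.} Choose $\delta$ and $\epsilon$ small and then $m$ large, depending only on $\rho$ and $M$, so that the right hand side of \eqref{eq:budget} is at most $\rho^2m/(64M) \le m$. Then for $\tau<\tau_*$ we have $\int_0^\tau E \le m/3$ and $Z(\tau) \le m/(2M)$. By (A1), every piece keeps at least $m/(2M)$ free ranks.

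Suppose that $\tau_*<T$. Since at most two breakpoints coincide, each piece loses at most four free ranks at time $\tau_*$. The others remain free for a short time by continuity. So \eqref{eq:bootstrap} holds beyond $\tau_*$, a contradiction. Hence $\tau_*=T$, and by monotonicity of $E$
\[
  E(\tau) \le \frac{m}{\min\{\tau,T\}} \le \frac m\tau + \frac{\omega^2}{\epsilon m^2}
  \qquad \text{for all } \tau>0.
\]
With $\|f_\theta-g\|^2 = 2E/m$ and $\tau = t/m$, this is \eqref{eq:main}.
\end{proof}

\section{Proof of Theorems \ref{th:main} and \ref{th:limit}}
\label{sec:proof-random}

\subsection{Random Initial Values}

\begin{proof}[Proof of Theorem \ref{th:main}]
The lower bound is Lemma \ref{lemma:lower}. For the upper bound, we check the assumptions of Theorem \ref{th:det} with a large $M = M(\rho,p_0)$, on an event that does not depend on $g$. Almost surely, the initial biases are distinct points of $(-1,1)$.

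\begin{enumerate}
\item \emph{Assumption (A1):} Divide $D$ into $\lceil 12/\rho\rceil$ equal intervals. Every subinterval of length $\rho/3$ contains one of them. By Chebyshev's inequality, each of them receives at least $cm$ biases with probability at least $1-C/m$.

\item \emph{Assumption (A2):} Let $\chi(u) := u^{-1/3}1_{u \le 1}$ and $\chi_{rr'} := \chi(m|\theta_r(0)-\theta_{r'}(0)|)$. The sum in (A2) is at most $m + \sum_{r<r'}\chi_{rr'}$. Conditionally on $\theta_r(0)$, both $\chi_{rr'}$ and $\chi_{rr'}^2$ have expectation $O(1/m)$. Terms with disjoint index pairs are independent. So $\sum_{r<r'}\chi_{rr'}$ has mean $O(m)$ and variance $O(m^2\cdot m^{-1} + m^3\cdot m^{-2}) = O(m)$. By Chebyshev's inequality, (A2) fails with probability at most $C/m$.

\item \emph{Assumption (A3):} For each $x$, the value $f_{\theta(0)}(x)$ is a normalized sum of independent, centered, bounded variables and has a bounded fourth moment. Hence $\mathbb E\|f_{\theta(0)}\|^4 \lesssim 1$, and $\|f_{\theta(0)}\| \le m^{1/4}$ with probability at least $1-C/m$. In this event $\|f_{\theta(0)}-g\|^2 \le 4\sqrt m$ whenever $\|g\| \le m^{1/4}$.
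\end{enumerate}
A union bound completes the proof.
\end{proof}

\subsection{The Limit}

\begin{proof}[Proof of Theorem \ref{th:limit}]
\emph{Convergence.} In this part, $m$ and $g$ are fixed and bounds may depend on them. The function $\theta \mapsto E$ is $C^1$ and polynomial on each of finitely many polyhedra, hence semialgebraic. Since $E$ and $K'$ are bounded along the flow, so is $K(-1)$. Given $\theta(\tau)$, move all biases in $(-\infty,-1]$ to $-1$. If $K(-1) \ne 0$, one of them has the sign of $K(-1)$, and we place it at $-1-|K(-1)|$ instead. This changes neither $K$ nor $\Gamma$ and produces a point in a fixed compact set. Theorem \ref{th:loja} therefore gives $0<\mu<1$ such that
\[
  (E-E_\infty)^\mu \le C\Gamma \qquad \text{for large } \tau,
\]
where $E_\infty := \lim E(\tau)$. If $E = E_\infty$ at a finite time, the flow is stationary from then on. Otherwise $-\frac{d}{d\tau}(E-E_\infty)^{1-\mu} \ge c\Gamma$. In both cases $\int^\infty\Gamma<\infty$, so $\theta(\tau)$ converges to a critical point $\theta^\infty$.

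\emph{Structure.} Let $K_\infty$ and $U_\infty$ belong to $\theta^\infty$. The function $K_\infty$ consists of $n+1$ affine parts on $J_i$, with slopes at least $\omega_i$ in modulus. Lemma \ref{lemma:affine} and \eqref{eq:main} give $\omega_i^2/(n+1)^2 \lesssim \|K_\infty\|^2 \lesssim \omega^2/m^2$, which is the bound for $n$.

Let $n \ge 3$. At a critical point, $U_\infty(\xi_l)=0$ for all $l$. So $K_\infty$ has mean zero and non-zero slope on each interval $(\xi_l,\xi_{l+1})$. Consequently
\[
  K_\infty(\xi_{l+1}) = -K_\infty(\xi_l), \qquad |K_\infty(\xi_l)| = A
\]
for some $A>0$. Let $1<l<n$ and suppose that $K_\infty(\xi_l)=A$. The other case is symmetric. The slope is positive to the left of $\xi_l$ and negative to the right. So among the biases that converge to $\xi_l$, more have negative than positive sign.

Suppose that two biases of negative sign converge to $\xi_l$. The time derivative of the logarithm of their distance is the mean of $K$ between them, which tends to $A>0$. So their distance eventually increases, a contradiction. Hence exactly one bias converges to $\xi_l$, and its sign is negative. This proves the first statement.

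The slopes of $K_\infty$ on the two sides of $\xi_l$ now differ by one, have opposite signs and lie in $\integer-\varphi$. So they are $1-\varphi$ and $-\varphi$, and the corresponding intervals have lengths $2A/(1-\varphi)$ and $2A/\varphi$. This is the second statement, with $h = 2A/(\varphi(1-\varphi))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:not-lazy}]
Enlarging $C$, we may assume that $m$ is large. There are compact intervals $I, \bar I \subset J_i$ of equal length with $\int_I p > \int_{\bar I}p$. Choose $c>0$ so that this inequality persists if $I$ is shrunk and $\bar I$ is enlarged by $c$ at both ends, and so that both intervals have distance more than $4c$ from the ends of $J_i$.

By Chebyshev's inequality, with probability at least $1-C/m$ the shrunken interval contains at least five more initial biases than the enlarged one, and $J_i$ contains initial biases at a distance between $c$ and $2c$ from each of its ends. Assume in addition the event of Theorem \ref{th:main}, and suppose that $\|\theta^\infty-\theta(0)\|_\infty<c$. Then $I$ contains at least five more limiting biases than $\bar I$, and both lie in $(\xi_1,\xi_n)$. In particular $n \ge 3$. By Theorem \ref{th:limit}, the number of limiting biases in each of the two intervals is within $2$ of $2|I|/h$. This is a contradiction.
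\end{proof}

\section{Auxiliary Results}
\label{sec:aux}

\subsection{Lower Bounds}

\begin{lemma} \label{lemma:affine}
  Let $I_1,\dots,I_n$ be disjoint open intervals of total length $b$. Assume that on each of them the function $v$ is Lipschitz, and that either $v' \ge \lambda$ or $v' \le -\lambda$ almost everywhere on it, with $\lambda \ge 0$. Then
  \[
    \sum_{l=1}^n\int_{I_l}v^2 \ge \frac{\lambda^2b^3}{12n^2}.
  \]
\end{lemma}

\begin{proof}
If $x_0$ minimizes $|v|$ on the closure of $I_l$, then $|v(x)| \ge \lambda|x-x_0|$ on $I_l$. So $\int_{I_l}v^2 \ge \lambda^2|I_l|^3/12$. By convexity, $\sum|I_l|^3 \ge b^3/n^2$.
\end{proof}

\begin{lemma} \label{lemma:lower}
  For $g \in \targets$, we have $e_m(g)^2 \ge \dfrac{\rho^3\omega^2}{12\,m(m+1)^2}$.
\end{lemma}

\begin{proof}
Choose a piece with $\omega_i=\omega$. For any biases and signs, $f_\theta-g$ consists of at most $m+1$ affine parts on $J_i$, with slopes at least $\omega/\sqrt m$ in modulus. Apply Lemma \ref{lemma:affine}.
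\end{proof}

\begin{lemma} \label{lemma:linearized}
  Let $g \in \targets$ and $\lambda>0$. With probability at least $1 - C(\lambda+m^{-1/2})$,
  \[
    \inf_{v\in\real^m}\|f_{\theta(0)} + Df_{\theta(0)}v - g\| \gtrsim \frac{\lambda}{m}.
  \]
\end{lemma}

\begin{proof}
For $x \in [0,1]$, the slope $f_{\theta(0)}'(x) = m^{-1/2}\sum_r a_r1_{\theta_r(0)<x}$ is a normalized sum of independent, centered, bounded variables with variance at least $p_0$. By the Berry--Esseen theorem, $|f_{\theta(0)}'(x)-g'(x)| \le \lambda$ has probability $O(\lambda+m^{-1/2})$. By Fubini's theorem and Markov's inequality, with the stated probability the set where $|f_{\theta(0)}'-g'|>\lambda$ has measure at least $1/2$. Up to finitely many points, it is a union of at most $m+k$ intervals without breakpoints and nodes. On each of them $Df_{\theta(0)}v$ is constant, so Lemma \ref{lemma:affine} applies.
\end{proof}

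\subsection{Gradient Inequality}

We use the {\L}ojasiewicz inequality in the following form. It follows from the local statement in \cite[Theorem 3.1]{BDL} by covering the compact set $B \cap \{F=b\}$ with finitely many neighborhoods.

\begin{theorem} \label{th:loja}
  Let $F:\real^m\to\real$ be semialgebraic and $C^1$, let $B\subset\real^m$ be compact and let $b\in\real$. There are $0<\mu<1$ and $\epsilon, C>0$ such that $|F(\theta)-b|^\mu \le C|\nabla F(\theta)|$ for all $\theta\in B$ with $|F(\theta)-b|\le\epsilon$.
\end{theorem}

\end{document}
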